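# Adaptive first-order methods without a reference function: learning the Bregman geometry from residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent solves convex problems that are smooth or continuous relative to a Bregman function at the rates $1/T$ and $1/\sqrt T$, and adaptive variants do so without knowing which property holds. These methods must still be given the Bregman function. We show that on boxes, simplices, spectrahedra and their products this is unnecessary. A single method, using one possibly stochastic gradient per iteration, attains both rates for *every* decomposable Bregman function at once, up to logarithmic factors. This infinite-dimensional family contains the Euclidean, entropic, Tsallis, log-barrier and log-determinant functions, and all separable functions on a box. The result follows from a general principle: multiplicative updates driven by Bregman residuals compete with the whole convex cone generated by $N$ reference functions, at a price logarithmic in $N$. The principle requires a coherence condition, and we prove that without it the price can be polynomial.

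## 1. Introduction

Many convex problems, including Fisher markets, Poisson inverse problems, $D$-optimal design and quantum tomography, have gradients that blow up at the boundary of the domain. They can be treated by measuring regularity against a Bregman function $h$ instead of a norm. Mirror descent then converges at rate $1/T$ under relative smoothness [4, 5, 21] and at rate $1/\sqrt T$ under relative continuity [20, 26]. Neither exponent can be improved in general [8, 23]. The first is optimal even for the entropy on a simplex of dimension $\Omega(T^2)$ [1].

Antonakopoulos and Mertikopoulos [2] asked for one parameter-agnostic method covering both regimes, with or without noise. Their method, AdaMir, tunes its step-size from the Bregman divergence between consecutive iterates. It removes the need to know the regularity class and its constant.

The main parameter, however, is $h$ itself. A wrong step-size costs a finite factor, whereas a wrong $h$ can make the regularity constant infinite. Trying all candidates is not an option. On $[0,1]^n$ the separable functions $\sum_j\theta_j(x^j)$ already contain exponentially many incomparable geometries, since each $\theta_j$ may concentrate its curvature anywhere. This raises the question of whether the rates of the non-Lipschitz theory can be attained when the geometry is unknown.

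**Our contributions.** We introduce a method, AdaKer, that builds its Bregman function during the run. Write $R$ for the range of the unknown $h$, and $L,G$ for the constants of the relatively smooth and relatively continuous parts of the problem.

1. On any product of intervals, simplices and spectrahedra, AdaKer has expected error
$$\tilde O\Big(\frac{LR+\Delta}{T}+G\sqrt{\frac RT}\Big)$$
simultaneously for all $h(x)=\sum_j\operatorname{tr}\theta_j(x^j)$ (Theorem 4). Here $\Delta$ is the range of the smooth part. The $\theta_j$ are arbitrary differentiable convex functions, the noise may be singular at the boundary, and the dimension enters the overhead only through logarithms.
2. On any compact convex set, AdaKer competes with all nonnegative combinations of a coherent dictionary of $N$ Bregman functions. The overhead is logarithmic in $N$, and no extra oracle calls are made (Theorems 1 and 3).
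3. Both restrictions are needed. Without coherence, $N^{\Omega(1)}$ queries may be required. Also, the range $R$ cannot be replaced by the initial Bregman distance (Theorem 2).

The starting point is that the step-size rule of AdaMir is a multiplicative update. We apply such an update to each element of a dictionary, using that element's own residual. The accumulated residual of an element is then logarithmic in its weight, while the stability it supplies is linear in its weight.

**Related work.** AdaGrad [9, 22], its generalizations [14] and multidimensional backtracking [17] learn *quadratic* geometries. Recent adaptive Bregman methods, such as mirror Polyak [16] and ABrA-GD [25], take the reference function as input. Model selection [11] and Hedge over mirror maps [13] compete with a list of geometries by aggregating copies of a base method, at an additional cost of order $1/\sqrt T$. Moreover, relative regularity constrains a gradient only in the geometry of the point where it was computed, so such copies cannot simply share oracle calls. To our knowledge, no earlier method attains the relatively smooth rate for an unknown separable reference function.

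| Method | Geometry | Rel. continuous | Rel. smooth |
|---|---|---|---|
| AdaGrad [9, 22] | learned, quadratic | quadratic $h$ only | quadratic $h$ only |
| AdaMir [2], mirror Polyak [16] | given | $1/\sqrt T$ | $1/T$ |
| Hedge over mirror maps [13] | best of a list | one run per map | not covered |
| AdaKer | learned, any decomposable $h$ | $1/\sqrt T$ | $1/T$ |

*Table 1: Comparison with earlier methods, ignoring logarithms.*

Several ingredients are borrowed. The closest precedent for our update is the per-coordinate rule of Ene, Nguyen and Vladu [10], which builds on [3] and treats diagonal quadratics. Trading a logarithmic potential against total weight is familiar from Winnow [19] and online covering [6]. Our template is dual averaging [24], and our damping is related to the clipping of [7]. The lower bounds use resisting oracles [23] and local smoothing [15].

## 2. Problem setup and preliminaries

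**Problem statement.** We minimize a convex function $f$ over $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^n$, where each *block* $\mathcal X^j$ is a compact convex set in finite dimension. The case $n=1$ is an arbitrary compact convex set. Objectives that are singular at the boundary are handled by shrinking the domain slightly (Section 3.2). The horizon $T$ is fixed, $\operatorname{osc}$ denotes supremum minus infimum, and $C$ denotes universal constants.

A *Bregman function* is a convex, continuously differentiable $h$, with divergence
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
Strong convexity is not required. For a convex $f$ with a subgradient selection $\nabla f$, relative continuity and relative smoothness mean that, for all $x,y$,
$$\langle\nabla f(x),x-y\rangle\le G\sqrt{2D_h(y,x)},\tag{RC}$$
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\,D_h(y,x).\tag{RS}$$
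Condition (RS) implies that $Lh-f$ is convex. The converse holds for differentiable $f$.

**The oracle model.** At the query point $x_t$, the oracle returns
$$g_t=\nabla\varphi(x_t)+\nabla\xi_t(x_t).$$
Here $\varphi$ is a fixed convex function satisfying (RS) with constant $L$, and $\xi_t$ is a random convex function satisfying (RC) with constant $G_t$. Only the sum is observed. With $F_t=\varphi+\xi_t$ and $\mathcal F_t$ the history before the call, we assume
$$\mathbb E[F_t(x_t)-F_t(u)\mid\mathcal F_t]=f(x_t)-f(u)\ \text{ for all }u,\qquad \mathbb E\,G_t^2\le G^2.\tag{SFO}$$

This covers deterministic (RS) problems, deterministic (RC) problems, their sums, and expectations of relatively continuous losses. It also covers the additive noise $U_t$ of [2]. Indeed, if $h$ is $1$-strongly convex and $\mathbb E\|U_t\|_*^2\le\sigma^2$, adding $\langle U_t,\cdot\rangle$ to $\xi_t$ increases $G$ by at most $\sigma$.

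## 3. Dictionaries of Bregman functions

### 3.1. Coherence and covering

**Definition 1.** A *dictionary* on a block is a finite family of strictly convex Bregman functions $h_k$, called *atoms*, with values in $[0,1]$. Write $D_k=D_{h_k}$. For $\kappa\ge1$, the dictionary is *$\kappa$-coherent* if, for all $x,y$,
$$\min_kD_k(y,x)\le1/\kappa\quad\Longrightarrow\quad\max_kD_k(y,x)\le1 .$$

Coherence is a condition on large steps only. The Hessians of different atoms need not be comparable.

Each block has its own dictionary. Let $N$ be the total number of atoms, and let $M\ge1$ bound all the $D_k$. The quantity $M$ will appear only inside logarithms. For nonnegative weights $\mu$, put $h_\mu=\sum_k\mu_kh_k$, $D_\mu=\sum_k\mu_kD_k$ and $|\mu|=\sum_k\mu_k$.

**Definition 2.** A Bregman function $h(x)=\sum_jh^j(x^j)$ is *covered with size* $R=\sum_jR_j$ if each block has weights $\mu^j\ge0$ such that
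$$|\mu^j|\le R_j,\qquad \operatorname{osc}h^j\le R_j,\qquad D_{h^j}\le D_{\mu^j}+R_j/T .$$

Every $h_\mu$ is covered with size $|\mu|$. The slack $R_j/T$ allows finite dictionaries to cover infinite-dimensional families, as we show next.

### 3.2. Decomposable functions

Let each $\mathcal X^j$ be the set of positive semidefinite matrices of order $d_j\ge2$ with unit trace, or its diagonal part, the simplex. Put $d=\sum_jd_j$, $c=(I/d_j)_j$ and $\mathcal X_\delta=(1-\delta)\mathcal X+\delta c$. We call $h$ *decomposable* if
$$h(x)=\sum_j\operatorname{tr}\theta_j(x^j),\qquad\theta_j:(0,1)\to\mathbb R\ \text{ convex and differentiable.}$$

An interval is a simplex of order two. Replacing $\theta(p)$ by $\theta(p)+\theta(1-p)$ increases the divergence and at most doubles the range. Thus all separable functions on a box are included.

**Proposition 1.** *For $T\ge4$, there are explicit dictionaries on the blocks of $\mathcal X_{2/T}$ with*
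$$\kappa=4\log T,\qquad N\le2dT^2,\qquad M\le dT,$$
*which cover every decomposable $h$ with size $110\operatorname{osc}_{\mathcal X_{1/T}}h$. All their atoms vanish at $c$.*

The range on $\mathcal X_{1/T}$ is at most $\sum_j\log d_j$ for the Shannon and von Neumann entropies. It is at most $d\log T$ for the log-barrier and the log-determinant.

### 3.3. Ridge functions

**Proposition 2.** *Let $\mathcal X$ be any compact convex set, and let $a_1,\dots,a_m:\mathcal X\to[0,1]$ be given affine maps. There is a dictionary with $\kappa=M=1$ and $N\le m(T+4)$ with the following property. For all convex $\theta_l\in C^1[0,1]$, the function $\sum_l\theta_l(a_l(x))$ is, up to an affine term, covered with size $4\sum_l[\theta_l'(1)-\theta_l'(0)]$.*

Both propositions are proved in Appendix A.

## 4. Adaptive kernel descent

### 4.1. The mirror map

On each block, for positive weights $w$, define
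$$Q(w,y)=\arg\min_x\{\langle y,x\rangle+h_w(x)\}.$$
The minimizer is unique by strict convexity. By compactness, it depends continuously on $y$.

### 4.2. The method's weights

The step-size of AdaMir can be rewritten as
$$\gamma_{t+1}^{-2}=\gamma_t^{-2}\big[1+D_h(x_t,x_{t+1})+D_h(x_{t+1},x_t)\big].$$
We give each atom a weight of its own and multiply it by $1+D_k(x_{t+1},x_t)/3$. The update is delayed by one round, so that it is explicit.

A large residual is a difficulty, because the error it causes is linear in its size while the logarithm of the weight barely responds. We therefore damp the gradient when a step would be too long. Damping is decided block by block. A common damping factor would let a different block stall the method in every round.

### 4.3. The AdaKer algorithm

The inputs are $\kappa$-coherent dictionaries and an arbitrary initial weight $\beta>0$. Set $w_{1,k}=w_{2,k}=\beta/N$ and $y_1=0$, and let $x_1=Q(w_1,0)$ in each block.

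At round $t$, call the oracle once at $x_t$. Then perform the following steps in each block separately. The block index is suppressed, so $|w_t|$ is the weight of that block.

1. For $\alpha\in[0,1]$, let $x(\alpha)=Q(w_{t+1},y_t+\alpha g_t)$ and $\rho(\alpha)=D_{w_t}(x(\alpha),x_t)$.
2. If $\rho(1)\le|w_t|/\kappa$, take $\alpha_t=1$. Otherwise the block is *damped*: find by bisection $\alpha_t\in(0,1)$ with $|w_t|/(2\kappa)\le\rho(\alpha_t)\le|w_t|/\kappa$.
3. Set $y_{t+1}=y_t+\alpha_tg_t$ and $x_{t+1}=x(\alpha_t)$.
4. Set $w_{t+2,k}=w_{t+1,k}\,[1+D_k(x_{t+1},x_t)/3]$.

The bisection makes no oracle calls, and function values are never used.

**Lemma 1.** *The method is well defined. In $T$ rounds, block $j$ is damped at most $9\kappa\log(|w^j_{T+2}|/|w^j_1|)$ times.*

## 5. Deterministic analysis and results

### 5.1. Convergence over a cone of geometries

We begin with one block and exact gradients.

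**Theorem 1.** *Let $n=1$, and let $f$ satisfy* (RS) *relative to some $h$ covered with size $R$. Put*
$$B=3\beta+LR+4LR\log(1+2NLR/\beta).$$
*If $T\ge18\kappa\log(4B/\beta)$, then $\hat x_T=\sum_t\alpha_tx_{t+1}\big/\sum_t\alpha_t$ satisfies*
$$f(\hat x_T)-\inf f\le 2B/T .$$

In particular, the error is $\tilde O(|\mu|/T)$ whenever $f$ is differentiable and $h_\mu-f$ is convex. By comparison, mirror descent with the uniform mixture of the atoms guarantees only $N\max_k\mu_k/T$.

With Proposition 2, we obtain the rate $\tilde O(1/T)$ for sums of differentiable Lipschitz losses of known linear features. The losses are unknown and may bend arbitrarily sharply, and the method sees only the gradient of the sum.

The proof rests on an inequality that makes no assumption on the vectors $g_t$.

**Proposition 3.** *For any number of blocks, any sequence $g_t$, any $u\in\mathcal X$ and any $\mu\ge0$,*
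$$\sum_{t=1}^T\Big[\sum_j\alpha_t^j\langle g_t^j,x_{t+1}^j-u^j\rangle+D_\mu(x_{t+1},x_t)\Big]+\frac{|w_{T+2}|}4\le3\beta+4|\mu|\log\Big(1+\frac{2N|\mu|}\beta\Big).\tag{1}$$

Dual averaging with the fixed function $h_\mu$ satisfies an inequality of this form with $|\mu|$ on the right. Proposition 3 says that a single trajectory satisfies it for all $\mu$, at the cost of one logarithm.

### 5.2. Limits of adaptation

The next result applies to all deterministic methods with access to exact values and gradients. The output counts as a query.

**Theorem 2.**

1. *For every $K\ge1$ there is a dictionary on a simplex, with $N=960K^4$ and $M$ polynomial in $K$, with the following property. For every method, there are $\mu\ge0$ with $|\mu|=1$ and a differentiable convex $f$ with $\operatorname{osc}f\le2$ and $h_\mu-f$ convex, such that the first $K$ queries satisfy $f(x_t)-\min f\ge1$.*
2. *Let $n\ge2$ and $0<\varepsilon\le1/4$. For every method on $[-1,1]^n$, there are a differentiable convex $f$, a diagonal quadratic $h$ with $h-f$ convex, and an $\varepsilon$-optimal point $u$ with $D_h(u,0)=0$, such that the first $\lfloor n/2\rfloor$ queries satisfy $f(x_t)-f(u)\ge1/4$.*

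By the first part, coherence cannot be dropped. In the second, a method that knew $h$ would essentially match $f(u)$ in one mirror step from $0$. Hence the usual bound $LD_h(u,x_1)/T$ is out of reach when $h$ is unknown, which is why we work with the range.

## 6. Stochastic analysis

We now allow any number of blocks and the full oracle model. Let $\bar x_T=T^{-1}\sum_{t\le T}x_t$.

**Theorem 3.** *Let $h$ be covered with size $R>0$. Put $\Delta=\operatorname{osc}\varphi$, $S=\sum_{t\le T}G_t^2$ and*
$$\Lambda=\log\Big[3NMT\Big(1+\frac{LR+\Delta+\sqrt{RS}}\beta\Big)\Big].$$
*For every realization and every $u\in\mathcal X$,*
$$\sum_{t=1}^T[F_t(x_t)-F_t(u)]\le C\Big[\beta+\kappa\Lambda^2(LR+\Delta)+\sqrt\kappa\,\Lambda^{3/2}\sqrt{RS}\Big].\tag{2}$$
*Under* (SFO), *the same bound with $S$ replaced by $TG^2$ holds for $T(\mathbb Ef(\bar x_T)-\inf f)$.*

Together with Proposition 1, this gives our main result.

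**Theorem 4.** *Let $\mathcal X$ be a product of simplices and spectrahedra, let $T\ge4$, and run AdaKer on $\mathcal X_{2/T}$ with the dictionaries of Proposition 1. Suppose the oracle model holds on the relative interior of $\mathcal X$ for some decomposable $h$. Let $R$ and $\Delta$ be the ranges of $h$ and $\varphi$ on $\mathcal X_{1/T}$. Then*
$$\mathbb Ef(\bar x_T)-\inf f\le C\,\frac{\beta+\Lambda_0^3(LR+\Delta)}T+C\Lambda_0^2\,G\sqrt{\frac RT},$$
*where $\Lambda_0=\log[dT(1+(LR+\Delta+G\sqrt R)/\beta)]$. The method depends only on $\mathcal X$, $T$ and $\beta$.*

The two parts of the objective may be regular relative to different decomposable functions $h$ and $h'$, with ranges $R$ and $R'$. Applying the theorem to $h/R+h'/R'$ gives the terms $LR$ and $G\sqrt{R'}$.

The proofs are in Appendix B. The main difficulty is that, with many blocks, *every* round may be damped somewhere, so damped rounds cannot be discarded. We proceed in two steps.

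**Step 1.** We absorb the damping into a moving comparator $z_t$ that equals $u$ on the undamped blocks. Proposition 3 bounds the regret against $z_t$. By Lemma 1, each block of $z_t$ differs from that of $u$ only logarithmically often.

**Step 2.** We show that such sparse changes are cheap, even though the objective couples the blocks.

**Lemma 2.** *In the setting of Theorem 3, let $u,z_1,\dots,z_T\in\mathcal X$. Suppose that, for each $j$, we have $z_t^j\ne u^j$ for at most $K$ values of $t$. Then, with $q=\log_2M+4$,*
$$\sum_t[\varphi(z_t)-\varphi(u)]\le K\big(\Delta+4LR\lceil\log_2T\rceil\big),\qquad\sum_t[\xi_t(z_t)-\xi_t(u)]\le q\sqrt{KRS}.$$

## 7. Concluding remarks

For decomposable geometries, the existence of a suitable Bregman function is enough to obtain the non-Lipschitz rates. The user need not find it. Even with one atom, our bounds give an explicit rate under (RS) alone and allow singular noise. Unlike [2], however, they require a bounded range.

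We have counted oracle calls only. The dictionaries have polynomial size and depend on $T$, and we have not optimized the logarithms or the cost of the bisection. The lower bounds are proved for deterministic methods. It remains open whether the term $\Delta$ can be removed from Theorem 4, and whether one can allow a different $\theta$ for each coordinate of a single simplex at a cost governed by the range.

## Appendix A. Construction of the dictionaries

For a scalar function, write $d_\theta(q,p)=\int_p^q[\theta'(s)-\theta'(p)]\,ds$. Fix a mesh $\gamma>0$ and let
$$C_i=[i\gamma,(i+1)\gamma],\qquad\psi_i(p)=\frac1\gamma\int_{C_i}(p-s)_+\,ds .$$
Each $\psi_i$ is convex and $C^1$. Its derivative rises from $0$ to $1$ across $C_i$.

**Lemma A.1.** *Let $\theta$ be convex and $C^1$ on a compact interval $J$, and extend $\theta'$ by constants outside $J$. Let $\nu_i$ be the increment of $\theta'$ over $C_i$. Put $V=\sum_i\nu_i$ and $\bar\nu_i=\nu_{i-1}+\nu_{i+1}$. Then $\bar\nu_i=0$ unless $C_i\subset J^+:=J+[-2\gamma,2\gamma]$, and*
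$$d_\theta(q,p)\le\sum_i\bar\nu_i\,d_{\psi_i}(q,p)+2\gamma V\qquad(p,q\in J).$$

*Proof.* If $\nu_i>0$ then $C_i$ meets $J$, which gives the first claim.

Let $\bar\theta=\sum_i\bar\nu_i\psi_i$ and suppose $p<q$. Take $s\ge p$, with $p\in C_i$, $s\in C_l$ and $l\ge i$. The cells $C_{i+1},\dots,C_{l+1}$ lie in $[p,s+2\gamma]$. Hence
$$\theta'(s)-\theta'(p)\le\nu_i+\dots+\nu_l\le\bar\theta'(s+2\gamma)-\bar\theta'(p).$$
Integrating over $p\le s\le q-2\gamma$ gives at most $d_{\bar\theta}(q,p)$. The rest of $[p,q]$ contributes at most $2\gamma V$. The case $q<p$ is symmetric. ∎

**Proof of Proposition 2.** Take $J=[0,1]$ and $\gamma=1/T$. Choose a strictly convex quadratic $h_0$ with $0\le h_0\le1/2$ and $D_{h_0}\le1/2$ on $\mathcal X$. For each $l$ and each $C_i\subset J^+$, use the atom
$$\tfrac12[\psi_i(a_l(x))-\psi_i(0)]+h_0(x).$$
Its values and its divergence lie in $[0,1]$, so $\kappa=M=1$.

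Put $V=\sum_l[\theta_l'(1)-\theta_l'(0)]$. Lemma A.1 gives weights of total mass $4V$ and slack $2V/T$. After subtracting $\sum_l\theta_l'(0)a_l(x)$, the range of the function is at most $V$. ∎

**Proof of Proposition 1.** It suffices to treat one block, whose order we denote by $d$. For $\theta\in C^1$, the function $\operatorname{tr}\theta$ is $C^1$ with gradient $\theta'(x)$ [18]. Let $x$ and $y$ have eigenvalues $p_l$ and $q_k$. Expanding in the two eigenbases, as in the usual proof of Klein's inequality, gives
$$D_{\operatorname{tr}\theta}(y,x)=\sum_{k,l}P_{kl}\,d_\theta(q_k,p_l).\tag{A.1}$$
Here $P_{kl}$ is the squared overlap of the corresponding eigenvectors, so $P$ is doubly stochastic. In particular, $\operatorname{tr}\theta$ inherits convexity and strict convexity from $\theta$.

*Step 1: hinges.* Put $\delta=1/T$, $a=\delta/d$ and $b=1-(d-1)a$. The extreme points of $\mathcal X_\delta$ have spectrum $(b,a,\dots,a)$. Define
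$$\chi_s(x)=\operatorname{tr}(x-s)_+-(1-ds)_+ .$$
This equals $\operatorname{tr}(s-x)_+$ for $s\le1/d$ and $\operatorname{tr}(x-s)_+$ for $s\ge1/d$. It is convex and nonnegative, and it vanishes at $c$. For $s\in[a,b]$, its maximum on $\mathcal X_\delta$ is attained at every extreme point and equals
$$\Gamma(s)=\min\{(d-1)(s-a),\,b-s\}.$$
The two branches meet at $s=1/d$.

The classical hinge representation of a convex function [12] gives $h(x)-h(c)=\int_a^b\chi_s(x)\,d\theta'(s)$. Therefore
$$R_0:=\operatorname{osc}_{\mathcal X_\delta}h=\int_a^b\Gamma\,d\theta'.\tag{A.2}$$

On $\mathcal X_{2\delta}$, all eigenvalues lie in $J=[2a,\,b-(d-1)a]$. Take $\gamma=\delta^2/(2d)$, so that $2\gamma\le a/4$. For $s\in J^+$ we have
$$s-a\ge\tfrac37s,\qquad b-s\ge\tfrac37(1-s),\qquad\Gamma(s)\ge\tfrac38\delta.\tag{A.3}$$
For $s\in J$ we have $\Gamma(s)\ge\delta/2$, and $\Gamma(s')\le\frac54\Gamma(s)$ whenever $|s'-s|\le2\gamma$.

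*Step 2: the atoms.* Let
$$\vartheta(p)=-\tfrac1d\log p-\log(1-p),\qquad\Theta(x)=\operatorname{tr}\vartheta(x)-\operatorname{tr}\vartheta(c).$$
Then $\Theta\ge0$ by Jensen's inequality.

On $\mathcal X_{2\delta}$, the first term of $\vartheta$ contributes at most $\log(T/2)$ to $\Theta$. For the second term, at most one eigenvalue exceeds $1/2$, and it contributes at most $\log T$. The other eigenvalues contribute at most $2\log2$ in total, and the value subtracted at $c$ is at least $1$. Hence $\Theta\le2\log T$.

For each $C_i\subset J^+$, put $H_i=\gamma^{-1}\int_{C_i}\chi_s\,ds$ and $\Gamma_i=\max_{C_i}\Gamma$, and define
$$h_i=\frac{H_i}{44\,\Gamma_i}+\frac\Theta{4\log T}.$$
The function $H_i$ differs from $\operatorname{tr}\psi_i$ by a constant. So the $h_i$ are strictly convex and $C^1$, take values in $[0,1]$, and vanish at $c$. There are at most $1/\gamma=2dT^2$ of them.

By (A.1), $D_{H_i}\le d$ and $D_\Theta\le d\operatorname{osc}_J\vartheta'\le\frac32dT$. With (A.3), this gives $D_{h_i}\le dT$.

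*Step 3: coherence.* Let $e_s(q,p)=|q-s|$ if $s$ lies between $p$ and $q$, and $e_s(q,p)=0$ otherwise. Then $d_{\psi_i}=\gamma^{-1}\int_{C_i}e_s\,ds$. We claim that, for $s\in J^+$,
$$\sum_{k,l}P_{kl}\,e_s(q_k,p_l)\le11\,\Gamma(s)\,[1+D_\Theta(y,x)].\tag{A.4}$$
Put $\iota(z)=z-1-\log z$. Then $z\le2+2\iota(z)$, and
$$d_\vartheta(q,p)=\tfrac1d\,\iota(q/p)+\iota\big((1-q)/(1-p)\big).$$
Call a term *upward* if $p_l\le s\le q_k$ and *downward*, if $q_k\le s\le p_l$.

Suppose first that $s\le1/d$. The downward terms total at most $\chi_s(y)\le\Gamma(s)$. An upward term satisfies $q_k-s\le s\,q_k/p_l$, so the upward terms total at most $2sd(1+D_\Theta)$. By (A.3), $2sd\le10\,\Gamma(s)$.

Suppose next that $s>1/d$. The upward terms total at most $\chi_s(y)\le\Gamma(s)$. For the downward terms there are two cases.

- If $s\le1/2$, they total at most $s\cdot\#\{l:p_l\ge s\}\le1\le4\Gamma(s)$.
- If $s>1/2$, at most one $l$ contributes, and $s-q_k\le(1-s)(1-q_k)/(1-p_l)$. They total at most $2(1-s)(1+D_\Theta)\le5\Gamma(s)(1+D_\Theta)$.

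This proves (A.4). Now let $\kappa=4\log T$. If $D_{h_i}\le1/\kappa$ for one $i$, then $D_\Theta\le1$. By (A.4), $D_{h_i}\le\frac{22}{44}+\frac1\kappa\le1$ for all $i$.

*Step 4: covering.* Apply Lemma A.1 on $J$ and put $\mu_i=44\,\Gamma_i\bar\nu_i$. By (A.2) and the bounds following (A.3),
$$|\mu|\le44\cdot2\cdot\tfrac54R_0=110R_0,\qquad V\le2R_0/\delta .$$
By (A.1), $D_h\le D_\mu+2\gamma dV\le D_\mu+2R_0/T$. ∎

## Appendix B. Convergence analysis of AdaKer

### B.1. The deterministic case

We first work in one block. Write
$$W_t=|w_t|,\qquad r_{t,k}=D_k(x_{t+1},x_t),\qquad\rho_t=\sum_kw_{t,k}r_{t,k},\qquad\Phi_t=\langle y_t,\cdot\rangle+h_{w_t}.$$
Since $x_t$ minimizes $\Phi_t$,
$$\Phi_t(x)-\Phi_t(x_t)\ge D_{w_t}(x,x_t).\tag{B.1}$$
Since the weights are nondecreasing and the atoms take values in $[0,1]$,
$$0\le h_{w_{t+1}}-h_{w_t}\le W_{t+1}-W_t.\tag{B.2}$$

**Proof of Lemma 1.** Every completed round has $\rho_t\le W_t/\kappa$. So $\min_kr_{t,k}\le1/\kappa$, and coherence gives $r_{t,k}\le1$ for all $k$. Each weight therefore grows by a factor of at most $4/3$ per round, and
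$$\tfrac13\rho_t\le W_{t+2}-W_{t+1}\le\tfrac49\rho_t.\tag{B.3}$$

Suppose the rounds before $t$ have been completed. The point $x(0)$ minimizes $\Phi_t+h_{w_{t+1}}-h_{w_t}$. By (B.1)–(B.3), with $\rho_0=0$,
$$\rho(0)\le W_{t+1}-W_t\le\tfrac49\rho_{t-1}<W_t/(2\kappa).$$
Since $\rho(\cdot)$ is continuous, the bisection terminates whenever $\rho(1)>W_t/\kappa$. Thus round $t$ can be completed.

In a damped round, (B.3) gives
$$W_{t+2}-W_{t+1}\ge W_t/(6\kappa)\ge W_{t+1}/(8\kappa).$$
The count follows from $\log(1+1/(8\kappa))\ge1/(9\kappa)$. ∎

**Proof of Proposition 3.** In one block, let $E_t=\Phi_t(u)-\Phi_t(x_t)\ge0$. Then $E_1\le W_1$. By (B.1) and (B.2),
$$E_{t+1}\le E_t-\rho_t+\alpha_t\langle g_t,u-x_{t+1}\rangle+W_{t+1}-W_t .$$
Sum over $t$, and use (B.3) and $W_2=W_1$:
$$\sum_t\alpha_t\langle g_t,x_{t+1}-u\rangle\le W_{T+1}-\sum_t\rho_t\le\tfrac94W_1-\tfrac54W_{T+2}.\tag{B.4}$$

For $r\in[0,1]$ we have $\log(1+r/3)\ge r/4$. Hence
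$$\sum_tr_{t,k}\le4\log(Nw_{T+2,k}/\beta).$$
The function $w\mapsto4\mu_k\log(Nw/\beta)-w$ is maximized at $w=4\mu_k$. It follows that
$$\mu_k\sum_tr_{t,k}-w_{T+2,k}\le4\mu_k\log(1+2N\mu_k/\beta).\tag{B.5}$$
Adding (B.4) over all blocks and (B.5) over all atoms gives (1). ∎

**Proof of Theorem 1.** For a convex $\varphi$ satisfying (RS) and any $z\in\mathcal X$,
$$\varphi(x_{t+1})-\varphi(z)\le\langle\nabla\varphi(x_t),x_{t+1}-z\rangle+L\,D_h(x_{t+1},x_t).\tag{B.6}$$
Apply this to $\varphi=f$, multiply by $\alpha_t\le1$, and use $D_h\le D_\mu+R/T$. Proposition 3 with weights $L\mu$ gives
$$\sum_t\alpha_t[f(x_{t+1})-\inf f]+\tfrac14|w_{T+2}|\le B .$$
In particular $|w_{T+2}|\le4B$. By Lemma 1, at most $T/2$ rounds are damped, so $\sum_t\alpha_t\ge T/2$. Jensen's inequality completes the proof. ∎

### B.2. The stochastic case

For a set $A$ of blocks, write $R(A)=\sum_{j\in A}R_j$. Put
$$\mathcal J_h(x,y)=h(x)+h(y)-2h\big(\tfrac{x+y}2\big).$$
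If $x$ and $y$ differ only on $A$, then Definition 2 gives
$$\mathcal J_h(x,y)\le2R(A),\qquad D_h(y,x)\le2M\,R(A).\tag{B.7}$$

**Proof of Lemma 2.** We may take $K$ to be an integer with $1\le K\le T$. Let $A_t$ be the set of blocks where $z_t$ differs from $u$. Then $\sum_tR(A_t)\le KR$.

*The smooth part.* Put $\tilde\varphi(e)=\varphi(u+e)-\varphi(u)$. Let $e$ and $e'$ be feasible displacements supported on disjoint sets of blocks, with union $A$. Their sum is feasible because $\mathcal X$ is a product. The two diagonals of the parallelogram they span have the same midpoint, so
$$\tilde\varphi(e+e')-\tilde\varphi(e)-\tilde\varphi(e')=\mathcal J_\varphi(u,u+e+e')-\mathcal J_\varphi(u+e,u+e').$$
Since $\varphi$ and $Lh-\varphi$ are convex, both terms on the right lie in $[0,2LR(A)]$.

Now merge $m$ disjointly supported displacements along a balanced binary tree. If their total support is $A$, we obtain
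$$\Big|\tilde\varphi\Big(\sum_ie_i\Big)-\sum_i\tilde\varphi(e_i)\Big|\le2LR(A)\lceil\log_2m\rceil.\tag{B.8}$$

Write $z_t-u=\sum_{k\le K}e_{t,k}$, where $e_{t,k}$ consists of the blocks that differ from $u$ for the $k$-th time at round $t$. These displacements have disjoint supports for fixed $t$, and also for fixed $k$. Applying (B.8) in each direction gives
$$\begin{aligned}\sum_t\tilde\varphi(z_t-u)&\le\sum_{t,k}\tilde\varphi(e_{t,k})+2KLR\lceil\log_2T\rceil\\&\le\sum_k\tilde\varphi\Big(\sum_te_{t,k}\Big)+4KLR\lceil\log_2T\rceil .\end{aligned}$$
Each of the $K$ remaining terms is at most $\Delta$.

*The continuous part.* Let $z$ and $u$ be any two points differing only on $A$, and let $v_s=z+s(u-z)$. For $s\le1/2$,
$$D_h(v_{2s},v_s)\le D_h(v_{2s},v_s)+D_h(v_0,v_s)=\mathcal J_h(v_0,v_{2s})\le2R(A).$$
Convexity and (RC) then give $\xi_t(v_s)-\xi_t(v_{2s})\le2G_t\sqrt{R(A)}$.

Let $p=\lceil\frac12\log_2M\rceil$. By (B.7),
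$$\xi_t(z)-\xi_t(v_{2^{-p}})\le2^{-p}\langle\nabla\xi_t(z),z-u\rangle\le2G_t\sqrt{R(A)}.$$
Adding these $p+1$ bounds yields
$$\xi_t(z)-\xi_t(u)\le qG_t\sqrt{R(A)}.\tag{B.9}$$
Apply (B.9) to each $z_t$ and use the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.** Define $z_t^j=\alpha_t^ju^j+(1-\alpha_t^j)x_{t+1}^j$. Then $z_t\in\mathcal X$, and
$$\sum_j\alpha_t^j\langle g_t^j,x_{t+1}^j-u^j\rangle=\langle g_t,x_{t+1}-z_t\rangle .$$
Let $\lambda=\sqrt{S/R}$. Convexity, (RC) and Young's inequality give
$$\xi_t(x_t)-\xi_t(z_t)\le\langle\nabla\xi_t(x_t),x_{t+1}-z_t\rangle+\lambda D_h(x_{t+1},x_t)+\frac{G_t^2}{2\lambda}.$$
The last two terms are omitted if $S=0$.

Add (B.6) with $z=z_t$, and apply Proposition 3 with weights $(L+\lambda)\mu$. Writing $E=LR+\sqrt{RS}$ and
$$P=\sum_t[\varphi(x_{t+1})-\varphi(z_t)+\xi_t(x_t)-\xi_t(z_t)],$$
we obtain
$$P+\tfrac14|w_{T+2}|\le3\beta+\tfrac32E+4E\log(1+2NE/\beta)\le3\beta+6E\Lambda.\tag{B.10}$$

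By (B.9), $P\ge-T\Delta-q\sqrt{TRS}$. So (B.10) implies $\log(N|w_{T+2}|/\beta)\le C\Lambda$. Every block starts with weight at least $\beta/N$. By Lemma 1, every block is therefore damped at most $K\le C\kappa\Lambda$ times.

The left side of (2) equals
$$\varphi(x_1)-\varphi(x_{T+1})+P+\sum_t[\varphi(z_t)-\varphi(u)]+\sum_t[\xi_t(z_t)-\xi_t(u)].$$
Bound the first difference by $\Delta$, the term $P$ by (B.10), and the two sums by Lemma 2. Since $q$ and $\lceil\log_2T\rceil$ are at most $C\Lambda$, this proves (2).

Under (SFO), the expectation of the left side of (2) is at least $T(\mathbb Ef(\bar x_T)-f(u))$. If $G=0$ we are done. Otherwise let $Z=\sqrt{S/(TG^2)}$, and let $\bar\Lambda$ be the value of $\Lambda$ at $S=TG^2$. Then $\mathbb EZ^2\le1$ and $\Lambda\le\bar\Lambda+\log(1+Z)$. Both $\log(1+Z)$ and $\log^{3/2}(1+Z)$ are at most $Z$. Hence
$$\mathbb E\Lambda^2\le C\bar\Lambda^2,\qquad\mathbb E[Z\Lambda^{3/2}]\le C\bar\Lambda^{3/2},$$
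which gives the last assertion. ∎

**Proof of Theorem 4.** Apply Theorem 3 on $\mathcal X_{2/T}$ with the parameters of Proposition 1. If $R=0$, use any positive size and let it tend to zero. Both $\kappa$ and $\bar\Lambda$ are at most $C\Lambda_0$. This gives the stated bound with $m=\inf_{\mathcal X_{2/T}}f$ in place of $\inf f$.

By convexity, $m\le(1-2/T)\inf f+(2/T)f(c)$. Therefore
$$m-\inf f\le\frac4T\,[f(c)-m].$$
Finally, $x_1=c$, and $D_h(u,c)=h(u)-h(c)\le R$ for $u\in\mathcal X_{2/T}$. So (SFO) at $t=1$ gives $f(c)-m\le\Delta+G\sqrt{2R}$. This is absorbed in the bound. ∎

## Appendix C. Lower bounds

For $\rho>0$, let
$$\Psi(a)=\max_p\Big\{\langle p,a\rangle-\frac\rho2\|p\|_2^2\Big\},$$
where $p$ ranges over probability vectors. The function $\Psi$ is convex, has a $1/\rho$-Lipschitz gradient, and satisfies $\max a-\rho/2\le\Psi(a)\le\max a$.

Its gradient is the maximizer $p_k=(a_k/\rho-\tau)_+$, where $\tau\ge\max a/\rho-1$. Thus coordinates with $a_k\le\max a-\rho$ have $p_k=0$. Deleting them changes neither the value nor the other entries of the gradient.

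**Proof of Theorem 2(1).** Put $m=960K^3$, $\rho=1/m$ and $\zeta=4K/m$. Let $\mathcal X$ be the simplex of distributions on $[m]^K$.

*The dictionary.* A *cylinder* is a set $B\subset[m]^K$ obtained by fixing one coordinate. There are $N=Km$ cylinders. Write $x(B)$ for the mass of $B$ and $x_B$ for the restriction of $x$ to $B$. Define
$$\omega_B(x)=\sqrt{1+\|x_B\|_2^2/\zeta^2}+4-2x(B)/\zeta,\qquad\phi_B=(\omega_B)_+^2+\big(2-x(B)/\zeta\big)_+^2 .$$
Since $\|x_B\|_2\le x(B)$, we have $\omega_B\le5$. So $\phi_B$ is convex and $C^1$, with values in $[0,29]$.

The atoms are $h_B=(\phi_B+\|x\|_2^2)/30$. Their partial derivatives are $O(1/\zeta)$, so $M=O(K^2)$.

Where $x(B)\le\zeta$, we have $\omega_B\ge3$ and $\|x_B\|_2\le\zeta$. The Hessian of $\sqrt{1+\|z\|_2^2}$ is at least $2^{-3/2}I$ on the unit ball. Hence, on this region,
$$\nabla^2\phi_B(x)[e,e]\ge\frac2{\zeta^2}\big(\|e_B\|_2^2+e(B)^2\big).\tag{C.1}$$

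*The objectives.* For $v\in[m]^K$, let $B_k=\{v':v'_k=v_k\}$. Set $f=\Psi(a_1,\dots,a_{K+1})$, where
$$a_k(x)=\frac{3(K+1-k)}m-2x(B_k)\quad(k\le K),\qquad a_{K+1}(x)=-x_v .$$
Then $\operatorname{osc}f\le2$, and $f\le-1$ at the vertex $v$.

Any segment with direction $e$ splits into finitely many intervals on which the support $I$ of $\nabla\Psi$ is constant. On such an interval, $f''=0$ if $|I|=1$, and $f''\le m\sum_{k\in I}(a_k')^2$ in all cases.

If $k\in I$ and $k\le K$, then $a_k>a_{K+1}-\rho$. Since $x_v\le x(B_k)$, this forces $x(B_k)<\zeta$. Also $e_v^2\le\|e_{B_k}\|_2^2$. So for $|I|\ge2$, (C.1) gives
$$f''\le m\sum_{k\in I,\,k\le K}\big(4e(B_k)^2+\|e_{B_k}\|_2^2\big)\le2m\zeta^2\sum_{k\in I,\,k\le K}\phi_{B_k}'' .$$
All the functions involved are $C^1$. It follows that $h_\mu-f$ is convex, where $\mu$ gives weight $60m\zeta^2=1/K$ to each of $B_1,\dots,B_K$.

*The resisting oracle.* At the $k$-th query $x_k$, choose $v_k$ so that $x_k(B_k)\le1/m$. Then
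$$a_k(x_k)\ge\frac{3(K-k)+1}m .$$
For every $l>k$ and every future choice of $v$, we have $a_l(x_k)\le a_k(x_k)-\rho$. The value and gradient at $x_k$ therefore depend only on $v_1,\dots,v_k$, so all answers are consistent with the final $f$. Finally, $f(x_k)\ge a_k(x_k)-\rho/2>0$. ∎

**Proof of Theorem 2(2).** Let $K=\lfloor n/2\rfloor$ and $\rho=\varepsilon/(K+1)$. At the $k$-th query, let $i_k$ index the largest coordinate of $x_k$ among those not yet selected. Define
$$f(x)=\Psi\big(0,\ x^{i_1}-\rho,\ \dots,\ x^{i_K}-K\rho\big)-\frac1n\sum_ix^i,\qquad h(x)=\frac1{2\rho}\sum_{k\le K}(x^{i_k})^2 .$$
Then $h-f$ is convex. At $x_k$, every later argument of $\Psi$ lies at least $\rho$ below the one indexed by $i_k$. So the answers are consistent.

A largest coordinate of $x_k$ is among $i_1,\dots,i_k$. Hence $f(x_k)\ge-(K+1)\rho=-\varepsilon$.

Let $u$ equal $0$ on the selected coordinates and $1$ elsewhere. Then $D_h(u,0)=0$ and $f(u)\le-(1-K/n)\le-1/2$. This gives $f(x_k)-f(u)\ge1/4$.

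It remains to check that $u$ is $\varepsilon$-optimal. For any $x$, put $s=\max\{0,x^{i_1},\dots,x^{i_K}\}$. Then
$$f(x)\ge s-\varepsilon-\frac{Ks+n-K}n\ge f(u)-\varepsilon.\qquad∎$$
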